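# Posterior consistency for partially observed Markov models without domination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove posterior consistency for smooth partially observed Markov models whose transition kernels may be mutually singular. The class contains state-space models with degenerate noise, observation-driven models, and deterministic chaotic systems observed with noise. The usual Kullback–Leibler support condition is replaced by polynomial prior mass and an identity at the true parameter: the entropy of the hidden state equals the sum of its positive Lyapunov exponents. The identity holds if the stationary law has a density, or if no exponent is positive. For deterministic systems it follows from Pesin's formula. No mixing, hyperbolicity or filter stability is needed. For Anosov systems Pesin's formula is also necessary, and without the identity the posterior can be inconsistent while maximum likelihood is consistent. A quantitative version gives nearly parametric contraction rates for the chaotic logistic map and for non-invertible EGARCH models.

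## 1. Introduction

Many partially observed Markov models (POMMs) are specified by a recursion
$$
U_k=(V_k,Y_k)\sim g_\theta(X_{k-1},\cdot),\qquad X_k=F_\theta(X_{k-1},U_k),\tag{1}
$$
where the state $X_k\in\mathbb R^d$ and the noise $V_k$ are hidden and $Y_k$ is observed. Three cases are of particular interest.

- If $F_\theta$ does not involve $Y_k$, we obtain state-space models, with a driving noise that may be discrete or of low rank.
- If $V_k$ is absent, we obtain observation-driven models such as GARCH.
- If $F_\theta$ does not involve $U_k$, we obtain deterministic dynamical systems observed with noise.

In each case, the laws of the complete data under different parameters are typically singular after one step.

The statistician chooses a prior $\lambda$ on the parameter space $\Theta$ and a law $\eta$ for $X_0$. Writing $p_{\theta,\eta}$ for the resulting likelihood, the posterior is
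$$
\lambda\langle Y_{1:n}\rangle(S)=\frac{\int_S p_{\theta,\eta}(Y_{1:n})\,\lambda(d\theta)}{\int_\Theta p_{\theta,\eta}(Y_{1:n})\,\lambda(d\theta)}.\tag{2}
$$
We ask whether it concentrates, almost surely, at the parameter $\theta_\star$ that generated the data.

### 1.1. Previous work

The classical route is that of Schwartz [24]: tests control the numerator of (2), and a Kullback–Leibler condition controls the denominator. It was followed for finite hidden Markov models in [13, 30]. Douc, Olsson and Roueff [11] reached general state spaces by bounding the observed likelihood ratio from below by the complete-data ratio. This requires *full domination*, meaning transition densities with respect to a common measure. They name the removal of this assumption, in particular for observation-driven models, as an open direction.

For observation-driven models, likelihood theory rests on invertibility, that is, on the recursion forgetting its initial value [12, 26, 31]. For noisy dynamical systems, Bayesian methods go back at least to Berliner [4], and the lack of consistency proofs for the logistic map is discussed in [22]. McGoff, Mukherjee, Nobel and Pillai [19] proved consistency of the maximum likelihood estimator (MLE) for shifts of finite type and Axiom A systems, and McGoff, Mukherjee and Nobel [18] treated the posterior in the same setting. The general frameworks of Shalizi [25] and Su and Mukherjee [27] assume control of divergence rates or of large deviations across the parameter space.

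These approaches to the posterior look for fixed parameters near $\theta_\star$ with a small Kullback–Leibler rate. Such parameters need not exist. If a rotation of the unit circle by the angle $\theta$ is observed in standard planar Gaussian noise, the rate equals $1$ at every $\theta\ne\theta_\star$. Doob's theorem avoids this difficulty, but it leaves an unspecified null set of parameters and requires $X_0$ to be drawn from $\eta$.

### 1.2. Our approach

We compare the true hidden path with paths of the model $\theta$ that use the same $U_{1:n}$ but start elsewhere. The first step shows that, for every ergodic model and every $\varepsilon>0$, all parameters within $e^{-\varepsilon n}$ of $\theta_\star$ have paths that follow the true one up to time $n$. Zero Lyapunov exponents and singular derivatives are allowed.

The second step compares masses. The starting points of these paths fill a volume of about $e^{-n\Lambda_\star}$, where $\Lambda_\star$ is the sum of the positive exponents. The true paths they replace have probability at most about $e^{-nh_\star}$, where $h_\star$ is an entropy. The likelihood ratio is therefore at least about $e^{-n(\Lambda_\star-h_\star)}$ on a set of parameters whose prior mass decays at an arbitrarily small exponential rate.

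Several tools are borrowed. Shadowing through a right inverse of the linearized equation is classical [10]. We bound that inverse by Cramer's rule, as is done for random Schrödinger operators [5]. The difference between entropy and exponents appears in Young's large deviation bounds [32]. Entropies defined by exponentially small balls appear in [2, 28].

Section 2 states the results and Section 3 applies them. Section 4 develops the comparison of likelihoods, Section 5 contains the remaining proofs, and Section 6 concludes.

## 2. Partially observed Markov models without domination

### 2.1. Setting

Let $\mathsf X\subset\mathbb R^d$ be closed, let $(\mathsf V,\mu)$ and $(\mathsf Y,\nu)$ be $\sigma$-finite measure spaces, and put $\mathsf U=\mathsf V\times\mathsf Y$. The parameter space $(\Theta,\mathsf d)$ is metric, $\lambda$ is a Borel probability, and $\Theta(r)$ is the closed ball of radius $r$ around $\theta_\star$. The maps $F_\theta:\mathsf X\times\mathsf U\to\mathsf X$ and the $\mu\otimes\nu$-probability densities $g_\theta(x,\cdot)$ are jointly measurable.

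Write $\mathbb P^\theta_\eta$ for the law of (1) with $X_0\sim\eta$, and $Q_\theta$ for the kernel of $(X_k)$. For $u=u_{1:n}$, let $\mathbf x_\theta(x,u)=(x_0,\dots,x_n)$ be the path with $x_0=x$ and $x_k=F_\theta(x_{k-1},u_k)$. Then
$$
p_{\theta,\eta}(y_{1:n})=\iint\Gamma_\theta(x,u)\,\eta(dx)\,\mu^{\otimes n}(dv_{1:n}),\qquad \Gamma_\theta(x,u)=\prod_{k=1}^n g_\theta(x_{k-1},u_k).
$$
The data have law $\mathbb P=\mathbb P^{\theta_\star}_{\eta_\star}$ and density $p_\star=p_{\theta_\star,\eta_\star}$. We abbreviate the subscript $\theta_\star$ to $\star$. *Eventually* means $\mathbb P$-almost surely for all large $n$. All vector norms, including those of paths, are Euclidean.

**(B1)** There are $\alpha\in(0,1]$ and a measurable $M:\mathsf X\times\mathsf U\to[1,\infty]$ with the following property. If $M=M(x,u)$ is finite and $\theta\in\Theta(1/M)$, then the open ball $B(x,1/M)$ lies in $\mathsf X$ and $F_\theta(\cdot,u)$ is $C^1$ on it. Moreover, for $x'$ in this ball and $s=|x'-x|+\mathsf d(\theta,\theta_\star)$,
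$$
\begin{aligned}
&\|DF_\star(x,u)\|\le M, && |F_\theta(x,u)-F_\star(x,u)|\le M\,\mathsf d(\theta,\theta_\star)^\alpha,\\
&\|DF_\theta(x',u)-DF_\star(x,u)\|\le Ms^\alpha, && g_\theta(x',u)\ge e^{-Ms^\alpha}g_\star(x,u).
\end{aligned}
$$

**(B2)** $\eta_\star=\pi_\star$ is an ergodic invariant law of $Q_\star$, and $\mathbb E\log M(X_0,U_1)<\infty$.

**(B3)** $\eta$ has a lower semicontinuous Lebesgue density on $\mathbb R^d$, also denoted by $\eta$, which is positive $\eta_\star$-almost everywhere.

**(B4)** There is $\kappa<\infty$ such that $\lambda(\Theta(r))\ge r^\kappa$ for all small $r$.

The invariant law need not be unique. Along the path $\mathbf x_\star(x,u)$, put
$$
A_k=DF_\star(x_{k-1},u_k),\qquad D_{j,k}=A_k\cdots A_{j+1},\qquad D_{k,k}=I,\qquad M_n=\max_{k\le n}M(x_{k-1},u_k).
$$
Such quantities become random variables when evaluated at $(X_0,U_{1:n})$.

Under (B1–2), the multiplicative ergodic theorem [23] gives constants $\chi_1\ge\dots\ge\chi_d\ge-\infty$ such that the singular values satisfy $n^{-1}\log s_i(D_{0,n})\to\chi_i$ almost surely. It also gives a random orthonormal basis $(e_i)$ with $n^{-1}\log|D_{0,n}e_i|\to\chi_i$. Set
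$$
\Lambda_\star=\sum_{i=1}^d\max(\chi_i,0).
$$
Finally, define the *tubes*
$$
T_\theta(x,u,t)=\{x'\in\mathsf X:\ |\mathbf x_\theta(x',u)-\mathbf x_\star(x,u)|\le t\}.
$$

**Definition.** A number $h$ is *admissible* if for every $\tau>0$ there are measurable sets $E_n\subset\mathsf X\times\mathsf U^n$, eventually containing $(X_0,U_{1:n})$, such that
$$
\pi_\star\{x'\in T_\star(x,u,e^{-\tau n}):(x',u)\in E_n\}\le e^{-nh}\quad\text{for all }(x,u)\in E_n.
$$
The *entropy* $h_\star$ is the supremum of the admissible numbers. Clearly $h_\star\ge0$.

### 2.2. Main results

**A lower bound for the likelihood.**

**Theorem 1.** *Assume (B1–3). For every $\varepsilon>0$, almost surely,*
$$
\liminf_{n\to\infty}\ \inf_{\theta\in\Theta(e^{-\varepsilon n})}\ \frac1n\log\frac{p_{\theta,\eta}(Y_{1:n})}{p_\star(Y_{1:n})}\ \ge\ h_\star-\Lambda_\star .
$$

A likelihood ratio has mean at most one, so the theorem implies $h_\star\le\Lambda_\star$, a form of Ruelle's inequality. Our main assumption is equality.

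**(B5)** $h_\star=\Lambda_\star$.

**Proposition 2.** *Under (B1–2), each of the following implies (B5).*

1. *$\pi_\star$ has a Lebesgue density.*
2. *$\chi_1\le0$.*
3. *$\mathsf X$ is compact, $F_\star(x,u)=f_\star(x)$ with $f_\star$ continuous, and Pesin's formula holds: the Kolmogorov–Sinai entropy of $(f_\star,\pi_\star)$ equals $\Lambda_\star$.*

**Posterior consistency.** Two standard conditions will provide tests.

**(C1)** For each $u$, the map $(\theta,x)\mapsto(F_\theta(x,u),g_\theta(x,u))$ is continuous.

**(C2)** There are a continuous $W:\mathsf X\to[1,\infty)$ with compact sublevel sets and constants $\gamma\in(0,1)$, $c>0$, such that $\eta W<\infty$ and $Q_\theta W\le\gamma W+c$ for all $\theta$.

Condition (C2) is automatic when $\mathsf X$ is compact. Let $\Theta_\star$ be the set of $\theta$ for which some $Q_\theta$-invariant initial law gives $(Y_k)_{k\ge1}$ its true distribution. We call $\theta_\star$ *identifiable* if $\Theta_\star=\{\theta_\star\}$.

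**Theorem 3.** *Let $\Theta$ be compact and assume (B1–5) and (C1–2). For every closed $S\subset\Theta$ disjoint from $\Theta_\star$,*
$$
\limsup_{n\to\infty}n^{-1}\log\lambda\langle Y_{1:n}\rangle(S)<0\quad\mathbb P\text{-a.s.}
$$
*In particular, if $\theta_\star$ is identifiable, then $\lambda\langle Y_{1:n}\rangle$ converges weakly to $\delta_{\theta_\star}$ almost surely.*

**Remark.** Deterministic models on a compact smooth submanifold of $\mathbb R^d$ are included. Take for $\mathsf X$ a closed tubular neighborhood, and compose $F_\theta$ and $g_\theta$ with the projection onto the manifold. Normalized volume is the projection of a law satisfying (B3). The likelihood and the Kolmogorov–Sinai entropy are unchanged, and the added exponents equal $-\infty$.

**Necessity of the entropy formula.** For fully dominated models, a main finding of [11] is that consistency of the MLE implies that of the posterior, under a mild condition on the prior. Part (b) below shows that smoothness and a uniform prior do not secure this implication without domination. As in [11], an *approximate MLE* is a sequence $\hat\theta_n$ with $\liminf n^{-1}\log(p_{\hat\theta_n,\eta}/p_\star)(Y_{1:n})\ge0$ almost surely.

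**Theorem 4.**

*(a) Let $f$ be a transitive $C^2$ Anosov diffeomorphism and $\pi_\star$ an ergodic invariant law. Then $\pi_\star$ satisfies Pesin's formula if and only if the posterior is consistent in every model with $F_\star=f$, compact $\Theta$ and identifiable $\theta_\star$ that satisfies (B1–4) and (C1–2).*

*(b) There is a $C^\infty$ family of interval maps observed in Gaussian noise, with $\Theta=[-1,1]$, identifiable $\theta_\star=0$ and uniform $\lambda$ and $\eta$, that satisfies (B1–4) and (C1–2) and has the following properties. Every approximate MLE is strongly consistent, but $\lambda\langle Y_{1:n}\rangle([-\frac14,\frac14])\to0$ almost surely. The latter event has probability at least $\frac14$ even when $X_0$ is drawn from $\eta$.*

**Rates and non-stationary data.** Define $\mathcal L:(\mathbb R^d)^{n+1}\to(\mathbb R^d)^n$ by
$$
(\mathcal Lv)_k=v_k-A_kv_{k-1},\qquad 1\le k\le n.
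$$
Put $H=\mathcal L\mathcal L^\top$ and $L_n=\|H^{-1}\|^{1/2}$. Thus $L_n$ is the least norm of a right inverse of $\mathcal L$. The next result needs neither stationarity nor a finite-dimensional parameter.

**Theorem 5.** *Assume (B1) and (B3), and let $\eta_\star$ have a Lebesgue density. Let $b_n\ge n$ be deterministic with $\max(L_n,M_n)\le b_n$ eventually, and put $r_n=b_n^{-8/\alpha^2}$. Then*
$$
\liminf_{n\to\infty}\ \inf_{\theta\in\Theta(r_n)}\frac{p_{\theta,\eta}(Y_{1:n})}{p_\star(Y_{1:n})}>0\quad\mathbb P\text{-a.s.}\tag{3}
$$
*Suppose further that $\lambda(\Theta(r_n))>0$, that events $B_n\in\sigma(Y_{1:n})$ occur eventually, and that Borel sets $S_n\subset\Theta$ satisfy, for large $n$,*
$$
\sup_{\theta\in S_n}\mathbb P^\theta_\eta(B_n)\le n^{-2}\lambda(\Theta(r_n)).
$$
*Then $\lambda\langle Y_{1:n}\rangle(S_n)\to0$ almost surely.*

If (B4) holds and $b_n$ is a power of $n$, the Bayesian predictor thus has logarithmic regret $O(\log n)$, and tests with a small enough polynomial error give contraction rates. The following criteria are proved in the Appendix.

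**Proposition 6.**

*(a) $L_n\le n\max_{0\le j\le k\le n}\|D_{j,k}\|$. If the $A_k$ are invertible, then also $L_n\le n\max_{0\le j\le k\le n}\|D_{j,k}^{-1}\|$.*

*(b) Assume (B1–2), that $\|A_1\|$ is bounded, and that all $\chi_i$ are finite and nonzero. Suppose that for each $\varepsilon>0$ the probability of $\max_i|m^{-1}\log s_i(D_{0,m})-\chi_i|>\varepsilon$ decays exponentially in $m$. Then $L_n$ is eventually bounded by a fixed power of $n$.*

## 3. Examples

In this section $\Theta$ is a compact convex subset of a Euclidean space with nonempty interior, and $\lambda$ has a density bounded away from zero. Hence (B4) holds. The $\xi_k$ are independent standard Gaussian variables or vectors.

### 3.1. Chaotic systems observed with noise

Let $\mathsf X$ be compact, let $(\theta,x)\mapsto f_\theta(x)\in\mathsf X$ be $C^2$, and let $\eta$ be uniform on the interior of $\mathsf X$. For a fixed $\sigma>0$, consider
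$$
X_k=f_\theta(X_{k-1}),\qquad Y_k=X_{k-1}+\sigma\xi_k.\tag{4}
$$

**Corollary 7.** *Let $\pi_\star$ be an ergodic invariant law of $f_\star$ whose support lies in the interior of $\mathsf X$ and which satisfies Pesin's formula. For each $\varepsilon>0$, the posterior mass of*
$$
\Big\{\theta:\max_{x\in\operatorname{supp}\pi_\star}|f_\theta(x)-f_\star(x)|\ge\varepsilon\Big\}
$$
*almost surely tends to zero exponentially fast.*

*Proof.* Take $M=C(1+|y|)$ for $x\in\operatorname{supp}\pi_\star$ and $M=\infty$ elsewhere. By deconvolution, the law of $(Y_1,Y_2)$ determines that of $(X_0,X_1)$. So $\theta\in\Theta_\star$ forces $f_\theta=f_\star$ on the support. Apply Proposition 2 and Theorem 3. ∎

Sinai–Ruelle–Bowen measures satisfy Pesin's formula [17]. The corollary therefore covers, in a trapping region, the Hénon attractors of [3] and the time-one map of the classical Lorenz flow [1, 29]. Nothing is assumed about the attractors of nearby parameters.

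It also covers every volume-preserving $C^2$ diffeomorphism of a compact manifold, started from almost every point. Indeed, volume satisfies Pesin's formula [21], so by Ruelle's inequality almost all its ergodic components do. This includes the standard map at every parameter value.

### 3.2. The logistic map

Take $f_\theta(x)=\theta x(1-x)$ in (4), with $\mathsf X=[0,1]$ and $\Theta=[0,4]$.

**Corollary 8.** *Suppose that $\pi_\star$ is ergodic and has a density in $L^p$ for some $p>1$. Then, for some $K$,*
$$
\lambda\langle Y_{1:n}\rangle\big(|\theta-\theta_\star|>K\sqrt{\log n/n}\big)\to0\quad\text{a.s.}
$$

Such a density exists whenever $|(f_\star^n)'(f_\star(\frac12))|\to\infty$ [8], in particular at all Collet–Eckmann parameters.

*Proof.* Take $M=C(1+|y|)/(x(1-x))$. It has a finite moment of some positive order, so $M_n$ is eventually bounded by a power of $n$.

Invariance of the density gives $\pi_\star(f_\star^mx)\ge\pi_\star(x)/|(f_\star^m)'(x)|$ almost everywhere. Hence $|D_{j,k}|^{-1}\le\pi_\star(X_k)/\pi_\star(X_j)$. Both $\pi_\star(X_0)^{p-1}$ and $1/\pi_\star(X_0)$ are integrable. By Proposition 6(a) and the Borel–Cantelli lemma, we may take $b_n$ to be a power of $n$.

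Put $Z_k=Y_k-Y_k^2+\sigma^2$ and $R_n(\theta)=\sum_{k<n}(Y_{k+1}-\theta Z_k)$. Under the parameter $\theta$ and any initial law,
$$
R_n(\theta)=\sigma\sum_{k<n}\xi_{k+1}-\theta\sum_{k<n}\big[\sigma(1-2X_{k-1})\xi_k-\sigma^2(\xi_k^2-1)\big].
$$
By Bernstein's inequality, for each $q$ there is $a$ such that $|R_n(\theta)|>a\sqrt{n\log n}$ has probability at most $n^{-q}$ for large $n$, uniformly in $\theta$ and the initial law. Let $c=\frac12\mathbb E[X_0(1-X_0)]$ and
$$
B_n=\Big\{|R_n(\theta_\star)|\le a\sqrt{n\log n},\ \ \sum_{k<n}Z_k\ge cn\Big\}.
$$
For $q\ge2$ these events occur eventually. On $B_n$, the inequality $|\theta-\theta_\star|>(2a/c)\sqrt{\log n/n}$ forces $|R_n(\theta)|>a\sqrt{n\log n}$. Apply Theorem 5 with $q$ large. ∎

### 3.3. EGARCH without invertibility

Nelson's model [20] is
$$
Y_k=e^{X_{k-1}/2}\xi_k,\qquad X_k=\omega+\beta X_{k-1}+\gamma\xi_k+\delta|\xi_k|.
$$
Here $\theta=(\omega,\beta,\gamma,\delta)$, $\Theta\subset\{|\beta|<1\}$, $\eta$ is a nondegenerate Gaussian law, and the data are stationary. The model has the form (1) with $F_\theta(x,y)=\omega+\beta x+(\gamma y+\delta|y|)e^{-x/2}$.

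The derivatives $A_k=\beta_\star-(\gamma_\star\xi_k+\delta_\star|\xi_k|)/2$ are i.i.d., and $\chi_1=\mathbb E\log|A_1|$ can have either sign. The invertibility conditions of [26, 31] require it to be negative.

**Corollary 9.** *If $\beta_\star\gamma_\star\ne0$, the posterior is consistent. If moreover $\chi_1\ne0$, then for each $\varepsilon>0$ the posterior mass of $\{|\theta-\theta_\star|>n^{-1/2+\varepsilon}\}$ tends to zero almost surely.*

*Proof.* Take $M=C(1+|x|+y^2e^{-x})$, which has all moments, and $W=1+|x|$. The state is a stable autoregression, so each $Q_\theta$ has a unique invariant law. The law $\pi_\star$ has a density: given the signs of the innovations, almost surely some term of the moving average expansion has one.

Let $Z_k=\log Y_k^2$ and $s_k=\operatorname{sign}Y_k$, and put $c_1=\mathbb E|\xi_1|$ and $c_2=\operatorname{Var}|\xi_1|$. The stationary mean of $(Z_k,\,s_kZ_{k+1},\,s_kZ_{k+2},\,s_kZ_{k+1}^2)$ is
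$$
m(\theta)=\big(m_1,\ \gamma c_1,\ \beta\gamma c_1,\ 2\gamma(\delta c_2+m_1c_1)\big),\qquad m_1=\frac{\omega+\delta c_1}{1-\beta}+\mathbb E\log\xi_1^2 .
$$
These equations have a smooth inverse where the second coordinate is nonzero. Hence $|m(\theta)-m(\theta_\star)|\ge c|\theta-\theta_\star|$ on $\Theta$ for some $c>0$, and Theorem 3 applies.

Suppose that $\chi_1\neq0$. Since $\mathbb E|A_1|^s<\infty$ for $|s|<1$, there is $s\ne0$ with $\mathbb E|A_1|^s\le1$. By a union bound, $\max_{j\le k\le n}|D_{j,k}|^s\le n^4$ eventually. Proposition 6(a) lets us take $b_n$ to be a power of $n$.

Let $\hat m_n$ be the empirical version of $m$. Resampling $X_0$ or one innovation changes $n\hat m_n$ by $O(1)$ in every $L^q$, and the bias of $\hat m_n$ is $O(1/n)$, uniformly in $\theta$. Burkholder's inequality gives $\|\hat m_n-m(\theta)\|_q\le C_qn^{-1/2}$, both under $\eta$ and in stationarity. Apply Theorem 5 with $B_n=\{|\hat m_n-m(\theta_\star)|\le n^{-1/2+\varepsilon/2}\}$ and $q$ large. ∎

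## 4. A general approach to comparing singular models

### 4.1. The linearized equation

For $j<k$, let $J_{j,k}^2$ be the determinant of the principal submatrix of $H$ with block indices $j+1,\dots,k$. This submatrix is the matrix $H$ built from $A_{j+1},\dots,A_k$. Put $J_{k,k}=1$ and $J_n=J_{0,n}$.

**Lemma 10.** *Whenever $M_n<\infty$, we have $1\le J_{i,k}\le J_{i,j}J_{j,k}$ for $i\le j\le k$, and*
$$
J_n^2=\det\sum_{k=0}^nD_{0,k}^\top D_{0,k},\tag{5}
$$
$$
L_n^2\le nd\,(1+M_n^2)^{d-1}\max_{1\le k\le n}\Big(\frac{J_{0,k-1}J_{k,n}}{J_{0,n}}\Big)^2.\tag{6}
$$

*Proof.* Let $D$ be the column of blocks $D_{0,1},\dots,D_{0,n}$. The last $n$ block columns of $\mathcal L$ form a unit lower triangular matrix $C$, and $\mathcal L=C\,[-D\ \ I]$. Thus $\det H=\det(I+DD^\top)=\det(I+D^\top D)$. This proves (5) and, applied to a subinterval, $J_{i,k}\ge1$.

Fischer's inequality states that the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. This gives submultiplicativity.

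By Cramer's rule, $(H^{-1})_{ii}=\det H^{(i)}/\det H$, where $H^{(i)}$ is obtained by deleting row and column $i$. If $i$ lies in block $k$, Fischer's inequality gives
$$
\det H^{(i)}\le J_{0,k-1}^2(1+\|A_k\|^2)^{d-1}J_{k,n}^2.
$$
Since $L_n^2\le\operatorname{tr}H^{-1}$, (6) follows. ∎

**Proposition 11.** *Under (B1–2), almost surely, $n^{-1}\log J_n\to\Lambda_\star$ and $\log\max(L_n,M_n)=o(n)$.*

*Proof.* Integrability of $\log M$ gives $\log M_n=o(n)$. By (5), and Hadamard's inequality in the basis $(e_i)$,
$$
\prod_{i=1}^d\big(1+s_i(D_{0,n})^2\big)\le J_n^2\le\prod_{i=1}^d\sum_{k=0}^n|D_{0,k}e_i|^2.
$$
Both sides grow at the exponential rate $2\Lambda_\star$, which proves the first limit. Since $J_{k-1,k}\le(1+\|A_k\|^2)^{d/2}$, Kingman's theorem [16] applies and gives
$$
\Lambda_\star=\inf_m m^{-1}\mathbb E\log J_{0,m}.
$$

Fix $m$. Cut an interval $[j,k]\subset[0,n]$ into pieces of length $m$ and two shorter end pieces, and average over the $m$ possible offsets. Submultiplicativity yields
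$$
\log J_{j,k}\le\frac1m\sum_{i=j}^{k-m}\log J_{i,i+m}+md\log(1+M_n^2).
$$
All terms are nonnegative. Therefore
$$
\max_{k\le n}\log(J_{0,k-1}J_{k,n})\le\frac1m\sum_{i=0}^{n-m}\log J_{i,i+m}+o(n).
$$
Apply Birkhoff's theorem and take the infimum over $m$. The left side is then at most $n\Lambda_\star+o(n)$, and (6) completes the proof. ∎

### 4.2. The volume of a tube

For the rest of this section assume (B1), fix $n$ and $b\ge\max(n,12d)$, and put
$$
\rho=b^{-4/\alpha},\qquad r=b^{-8/\alpha^2}.
$$
Call $(x,u)$ *$b$-regular* if $\max(L_n,M_n)\le b$. The positive constants $c_d$ and $C_d$ depend only on $d$.

**Lemma 12.** *Let $(x,u)$ be $b$-regular and let $\theta\in\Theta(r)$. Then:*

1. *$\operatorname{Leb}T_\theta(x,u,\rho)\ge c_d\rho^d/J_n(x,u)$;*
2. *$\int_{T_\star(x,u,2\rho)}J_n(x',u)\,dx'\le C_d\rho^d$;*
3. *$\Gamma_\theta(x',u)\ge e^{-1}\Gamma_\star(x,u)$ for all $x'\in T_\theta(x,u,\rho)$.*

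*Proof.* Let $\mathbf x=\mathbf x_\star(x,u)$ and $t\in\{\rho,2\rho\}$. On the ball $|z-\mathbf x|\le t$ in path space, define
$$
\Phi(z)=\big(z_k-F_\theta(z_{k-1},u_k)\big)_{1\le k\le n}.
$$
Condition (B1) applies at each coordinate, with $s\le3\rho$ and $Ms^\alpha\le3b^{-3}$. Since $3nb^{-3}\le1$, this proves item 3.

Let $R=\mathcal L^\top H^{-1}$. Then $\mathcal LR=I$, $\|R\|=L_n\le b$, and $\Pi=I-R\mathcal L$ is the orthogonal projection onto the $d$-dimensional space $\ker\mathcal L$. Using $r^\alpha=\rho^2$, we get
$$
\|R\|\,\|D\Phi(z)-\mathcal L\|\le3b^{-2}\le\frac1{4nd},\qquad |R\Phi(\mathbf x)|\le b^2\sqrt n\,\rho^2\le\frac\rho4.\tag{7}
$$

Let $\mathcal M$ be the zero set of $\Phi$ in the ball. It consists of the paths $\mathbf x_\theta(x',u)$ with $x'\in T_\theta(x,u,t)$. For $v\in\ker\mathcal L$ with $|v|\le t/2$, consider
$$
w\mapsto v+R\big(\mathcal Lw-\Phi(\mathbf x+w)\big).
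$$
By (7), this map is $\frac14$-Lipschitz and sends $\{|w|\le t\}$ into itself. Applying $\mathcal L$ to its fixed point equation gives $\Phi(\mathbf x+w)=0$, and then $\Pi w=v$. So $\Pi(\mathcal M-\mathbf x)$ lies between the balls of radii $t/2$ and $t$ in $\ker\mathcal L$.

For $z,z'\in\mathcal M$, (7) also gives $|R\mathcal L(z-z')|\le|z-z'|/4$. Hence $\Pi$ is injective on $\mathcal M$, with a $\frac43$-Lipschitz inverse. Writing $\omega_d$ for the volume of the unit ball and $\mathcal H^d$ for Hausdorff measure, we obtain
$$
\omega_d(t/2)^d\le\mathcal H^d(\mathcal M)\le\omega_d(4t/3)^d.\tag{8}
$$

The map $x'\mapsto z=\mathbf x_\theta(x',u)$ is injective and $C^1$ near the tube. By the computation that gave (5), its Jacobian is $J'(x')=(\det H')^{1/2}$, where $H'=D\Phi(z)D\Phi(z)^\top$. The area formula gives
$$
\mathcal H^d(\mathcal M)=\int_{T_\theta(x,u,t)}J'(x')\,dx'.
$$
With $\theta=\theta_\star$ and $t=2\rho$, this and (8) prove item 2.

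Finally, $|w|\le\|R\|\,|\mathcal L^\top w|$ for all $w$. So (7) implies $H'\le(1+\frac1{4nd})^2H$ as quadratic forms. These matrices have order $nd$, whence $J'\le e^{1/4}J_n(x,u)$. Item 1 follows from (8). ∎

### 4.3. Comparison of likelihoods

**Proposition 13.** *Let $G$ be a measurable set of $b$-regular pairs and let $a,c>0$. Suppose that for every $(x,u)\in G$, the density of $\eta$ is at least $c$ within distance $\rho$ of $x$, and*
$$
\int_{T_\star(x,u,2\rho)}\mathbf 1_G(x',u)J_n(x',u)\,\eta_\star(dx')\le a.\tag{9}
$$
*Then, almost surely, simultaneously for all $\theta\in\Theta(r)$,*
$$
\frac{p_{\theta,\eta}(Y_{1:n})}{p_\star(Y_{1:n})}\ge\frac{c\,c_d\rho^d}{e\,a}\ \mathbb P\big((X_0,U_{1:n})\in G\mid Y_{1:n}\big).
$$

*Proof.* For $(x,u)\in G$, items 1 and 3 of Lemma 12 give
$$
\frac{c\,c_d\rho^d}{e}\,\Gamma_\star(x,u)\le J_n(x,u)\int_{T_\theta(x,u,\rho)}\Gamma_\theta(x',u)\,\eta(dx').
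$$
Multiply by $\mathbf 1_G(x,u)$, integrate against $\eta_\star(dx)$, and exchange the integrals.

For fixed $x'$ and $u$, consider the points $x$ with $(x,u)\in G$ and $x'\in T_\theta(x,u,\rho)$. If $\bar x$ is one of them, they all lie in $T_\star(\bar x,u,2\rho)$ by the triangle inequality. By (9), the integral of $J_n$ over them is at most $a$. Thus
$$
\frac{c\,c_d\rho^d}{e}\int\mathbf 1_G(x,u)\Gamma_\star(x,u)\,\eta_\star(dx)\le a\int\Gamma_\theta(x',u)\,\eta(dx').
$$
Integrate over $v_{1:n}$ and divide by $p_\star(y_{1:n})$. ∎

## 5. Proof of main results

### 5.1. Preliminaries

Put $N_n(S)=\int_S(p_{\theta,\eta}/p_\star)(Y_{1:n})\,\lambda(d\theta)$, so that the posterior is $N_n(S)/N_n(\Theta)$. The first lemma is the usual testing argument.

**Lemma 14.** *Suppose that $B_n\in\sigma(Y_{1:n})$ occurs eventually and that $\sup_{\theta\in S_n}\mathbb P^\theta_\eta(B_n)\le\epsilon_n$ for large $n$, where $\epsilon_n>0$. Then $N_n(S_n)=o(n^2\epsilon_n)$ almost surely.*

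*Proof.* By Tonelli's theorem, $\mathbb E[\mathbf 1_{B_n}N_n(S_n)]\le\epsilon_n$ for large $n$. So $\sum_n\mathbf 1_{B_n}N_n(S_n)/(n^2\epsilon_n)$ converges almost surely. ∎

**Lemma 15.** *Assume (B2) and (C1–2). Each $\theta_0\notin\Theta_\star$ has a neighborhood $S$ for which there are events $B_n\in\sigma(Y_{1:n})$ that occur eventually and such that $\sup_{\theta\in S}\mathbb P^\theta_\eta(B_n)$ decays exponentially.*

*Proof.* **Step 1.** By (C1) and Scheffé's lemma, $(\theta,x)\mapsto\Gamma_\theta(x,\cdot)$ is continuous in $L^1$. Hence $Q_{\theta_0}$ is Feller, and $\mathbb E^\theta_x\phi(Y_{1:\ell})$ is continuous in $(\theta,x)$ for every bounded measurable $\phi$.

Put $K=c/(1-\gamma)$. By (C2), $Q_\theta^kW\le\gamma^kW+K$. The invariant laws of $Q_{\theta_0}$ therefore satisfy $\pi W\le K$, and they form a nonempty weakly compact convex set $\mathcal I$.

Each $\pi\in\mathcal I$ is distinguished from the truth by the mean of some bounded function of finitely many observations. By compactness, finitely many such functions suffice. Their mean vectors over $\mathcal I$ form a compact convex set that misses the true mean vector. Separating by a hyperplane and rescaling, we find $\phi$, $\ell$ and $\delta\in(0,\frac13]$ such that
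$$
|\phi|\le1,\qquad\mathbb E\phi(Y_{1:\ell})>0,\qquad\mathbb E^{\theta_0}_\pi\phi(Y_{1:\ell})\le-3\delta\quad(\pi\in\mathcal I).
$$

**Step 2.** Let
$$
\mathsf C=\Big\{W\le\frac{64K}{\delta(1-\gamma)}\Big\},\qquad \Psi(Y_{1:m})=\frac1m\sum_{k=0}^{m-\ell}\phi(Y_{k+1:k+\ell}).
$$
For any points $x_m\in\mathsf C$, the measures $m^{-1}\sum_{k<m}Q_{\theta_0}^k(x_m,\cdot)$ are tight, and their limit points belong to $\mathcal I$. Hence $\mathbb E^{\theta_0}_x\Psi\le-2\delta$ on $\mathsf C$ for large $m$. Fix such an $m$ with $\ell/m<\mathbb E\phi$. By continuity, $\mathbb E^\theta_x\Psi\le-\delta$ on $\mathsf C$ for all $\theta$ in a neighborhood $S$ of $\theta_0$.

**Step 3.** Choose $t\in(0,\delta/4]$ with $e^t\gamma\le(1+\gamma)/2$, and put $a=t\delta/(8K)$. Since $e^{t\Psi}\le1+t\Psi+t^2$ and $e^t\le2$,
$$
\mathbb E^\theta_x\big[e^{t\Psi}(1+aW(X_m))\big]\le1+t\,\mathbb E^\theta_x\Psi+\frac{t\delta}2+\frac{1+\gamma}2\,aW(x).
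$$
Outside $\mathsf C$ we have $2t\le\frac{1-\gamma}4aW(x)$. So, for all $x$ and all $\theta\in S$, the right side is at most $\varrho(1+aW(x))$, where
$$
\varrho=\max\Big(1-\frac{t\delta}2,\ \frac{3+\gamma}4\Big)<1.
$$

Let $B_n=\{\sum_{0\le j<\lfloor n/m\rfloor}\Psi(Y_{jm+1:jm+m})\ge0\}$. Iteration and Markov's inequality give $\mathbb P^\theta_\eta(B_n)\le(1+a\,\eta W)\varrho^{\lfloor n/m\rfloor}$ on $S$. The average of the blocks differs from a Birkhoff average of $\phi$ by at most $\ell/m$, so $B_n$ occurs eventually. ∎

### 5.2. Proof of Theorem 1

Let $h$ be admissible, let $0<\tau\le\alpha^2\varepsilon/8$, and take the sets $E_n$ of the definition. Use Section 4 with $b=e^{\tau n}$. For large $n$ we have $b\ge\max(n,12d)$, $r\ge e^{-\varepsilon n}$, $\rho<1/n$ and $2\rho\le e^{-\tau n}$.

Let $G_n$ be the set of $b$-regular pairs $(x,u)\in E_n$ such that
$$
J_n(x,u)\le e^{n(\Lambda_\star+\tau)}\quad\text{and}\quad\eta\ge1/n\text{ on }B(x,1/n).
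$$
By Proposition 11 and (B3), the event $\Omega_n=\{(X_0,U_{1:n})\in G_n\}$ occurs eventually.

Put $q_n=\mathbb P(\Omega_n\mid Y_{1:n})$. Then $\mathbb P(\Omega_n\cap\{q_n<n^{-2}\})\le n^{-2}$, so $q_n\ge n^{-2}$ eventually. This is the device of [11, Lemma 8].

Condition (9) holds with $a=e^{n(\Lambda_\star+\tau-h)}$. By Proposition 13, eventually,
$$
\inf_{\theta\in\Theta(e^{-\varepsilon n})}\frac{p_{\theta,\eta}(Y_{1:n})}{p_\star(Y_{1:n})}\ge\frac{c_d}{e\,n^3}\exp\big(n(h-\Lambda_\star-\tau-4d\tau/\alpha)\big).
$$
Let $\tau\downarrow0$ and $h\uparrow h_\star$ along sequences. ∎

### 5.3. Proof of Proposition 2

By (B1–2), $\pi_\star$ is carried by the interior of $\mathsf X$, so some $\eta$ satisfies (B3). Theorem 1 then gives $h_\star\le\Lambda_\star$. It remains to show that every $h<\Lambda_\star$ is admissible. This is trivial if $\Lambda_\star=0$, which covers case 2.

In case 1, given $\tau$, choose $\tau'>0$ with $4\tau'/\alpha\le\tau$ and $\tau'<\Lambda_\star-h$. Put $b=e^{\tau'n}$. Let $E_n$ consist of the $b$-regular pairs with $\pi_\star(x)\le n$ and $J_n\ge e^{n(\Lambda_\star-\tau')}$. By Proposition 11, it eventually contains $(X_0,U_{1:n})$. Since $e^{-\tau n}\le\rho$, item 2 of Lemma 12 bounds the mass in the definition by $C_d\,n\,e^{-n(\Lambda_\star-\tau')}$. This is at most $e^{-nh}$ for large $n$. For the remaining $n$, take $E_n$ empty.

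In case 3, the Brin–Katok theorem [7] states that, for $\pi_\star$-almost every $x$,
$$
\lim_{\delta\downarrow0}\liminf_{n\to\infty}-\frac1n\log\pi_\star\Big\{x':\max_{k<n}|f_\star^kx'-f_\star^kx|\le\delta\Big\}
$$
equals the Kolmogorov–Sinai entropy. For each $\delta$, these sets contain $T_\star(x,u,e^{-\tau n})$ when $n$ is large. So we may take $E_n=\{(x,u):\pi_\star(T_\star(x,u,e^{-\tau n}))\le e^{-nh}\}$. ∎

### 5.4. Proof of Theorem 3

Integrate the bound of Theorem 1 over $\Theta(e^{-\varepsilon n})$. By (B4–5), $\liminf n^{-1}\log N_n(\Theta)\ge-\kappa\varepsilon$ for every $\varepsilon>0$, so this limit inferior is nonnegative.

The compact set $S$ is covered by finitely many of the neighborhoods given by Lemma 15. By Lemma 14, $N_n(S)$ decays exponentially. ∎

### 5.5. Proof of Theorem 4

**(a)** Sufficiency follows from Proposition 2 and Theorem 3.

For necessity, let $\eta$ be normalized volume. We use two classical facts [6, 15, 32]. First, $f$ has a unique invariant law $\bar\pi$ satisfying Pesin's formula, and $\bar\pi$ is ergodic. Second, for continuous $\varphi$ and $\varepsilon>0$, the $\eta$-probability that $|n^{-1}\sum_{k<n}\varphi\circ f^k-\bar\pi\varphi|>\varepsilon$ decays exponentially.

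Suppose that $\pi_\star\ne\bar\pi$. The two laws are mutually singular, so there is a smooth $\varphi$ with values in $[0,1]$ such that $\bar\pi\varphi<0.01$ and $\pi_\star\varphi>0.99$. Choose $c>0$ such that, for large $n$,
$$
\eta\Big(\frac1n\sum_{k<n}\varphi\circ f^k\ge0.02\Big)\le e^{-cn}.
$$
Embed the manifold with diameter at most $0.1$. Take $F_\theta=f$, $\Theta=[-2,2]$, a uniform prior, $\theta_\star=0$, and
$$
Y_k=\zeta_\theta(X_{k-1})+\sigma\xi_k,\qquad\zeta_\theta(x)=(x,\varphi(x)+\theta),\qquad \sigma^2=\frac1{2c}.
$$
Conditions (B1–4) and (C1–2) hold. The parameter is identifiable by deconvolution, because the graphs of the functions $\varphi+\theta$ are disjoint.

Let $B_n$ be the event that the last coordinates of $Y_1,\dots,Y_n$ have average at least $0.98$. It occurs eventually. For $|\theta|\le0.1$, its $\mathbb P^\theta_\eta$-probability is at most $e^{-cn}+e^{-0.86^2cn}$. By Lemma 14, $N_n([-0.1,0.1])\le e^{-0.7cn}$ eventually.

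For the denominator, Markov's inequality and the Borel–Cantelli lemma give $p_\star(Y_{1:n})\le n^2\Gamma_\star(X_0,Y_{1:n})$ eventually. With $\Delta_k=\zeta_\theta(f^{k-1}x)-\zeta_0(X_{k-1})$,
$$
\log\frac{\Gamma_\theta(x,Y_{1:n})}{\Gamma_\star(X_0,Y_{1:n})}=\frac1\sigma\sum_{k=1}^n\xi_k\cdot\Delta_k-c\sum_{k=1}^n|\Delta_k|^2.
$$
Average over $x\sim\eta$ and over $\theta$ uniform on $[0.9,1.1]$. The first sum becomes $o(n)$ almost surely, since its coefficients are bounded and independent of the noise. For the second,
$$
|\Delta_k|^2\le0.01+3\big(\varphi(f^{k-1}x)+0.01+1-\varphi(X_{k-1})\big),
$$
so its average is at most $0.13n+o(n)$. By Jensen's inequality, $N_n(\Theta)\ge e^{-0.2cn}$ eventually. Thus the posterior mass of $[-0.1,0.1]$ tends to zero.

**(b)** Let $\mathsf X=[-4,4]$. Choose a smooth $\psi$ with $\psi(x)=x$ for $|x|\le2$ and $\psi(x)=0$ for $|x|\ge3$. Choose a smooth $a:\Theta\to[\frac14,1]$ equal to $1$ for $|\theta|\le\frac14$ and to $\frac14$ for $|\theta|\ge\frac34$. Put
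$$
f_\theta(x)=a(\theta)\tanh(2\psi(x)+\theta),\qquad Y_k=f_\theta(X_{k-1})+\xi_k,\qquad\pi_\star=\delta_0.
$$
Conditions (B1–4) and (C1–2) hold, while $h_\star=0<\log2=\Lambda_\star$. The true observations are white noise. Since $f_\theta(0)\ne0$ for $\theta\ne0$, the parameter is identifiable. Under $\mathbb P^{\theta_\star}_\eta$, the observations have the same law conditionally on $\{|X_0|\ge3\}$, an event of probability $\frac14$.

Write $x_k=f_\theta^k(x)$. The sequence $(x_k)_{k\ge1}$ lies in $[-1,1]$, where $f_\theta$ is increasing, so it is monotone. Summation by parts gives $|\sum_{k=1}^nx_kY_k|\le3\max_{k\le n}|Y_1+\dots+Y_k|=o(n)$. Therefore, uniformly in $\theta$,
$$
\frac{p_{\theta,\eta}}{p_\star}(Y_{1:n})=e^{o(n)}\int\exp\Big(-\frac12\sum_{k=1}^nx_k^2\Big)\eta(dx).\tag{10}
$$
At $\theta=0$ the likelihood ratio is at least $\frac14$. For $|\theta|\ge\varepsilon$, the function $x^2+f_\theta(x)^2$ is bounded away from zero, so the ratio is uniformly exponentially small. Hence the MLE is an approximate MLE, and all approximate MLEs are consistent.

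Now fix $x$, let $m=\lceil n/2\rceil$, and restrict to $|\theta|\le\frac14$. If $k\ge1$ and $|x_k|>\frac12$, then $|x_{k+1}|\ge\tanh\frac34>\frac12$. Since $x_m$ increases with $\theta$, the set $I=\{\theta:|x_m|\le\frac12\}$ is an interval. On $I$ we have $|x_k|\le\frac12$ for $1\le k\le m$. So $\partial_\theta x_1\ge\frac34$, and for $2\le k\le m$,
$$
\partial_\theta x_k=(1-x_k^2)(2\,\partial_\theta x_{k-1}+1)\ge\tfrac32\,\partial_\theta x_{k-1}.
$$
Thus $I$ has length at most $2(2/3)^m\le2e^{-n/16}$. Outside $I$ we have $\frac12\sum_kx_k^2\ge n/16$. By (10) and Fubini's theorem, $N_n([-\frac14,\frac14])\le e^{-n/16+o(n)}$.

For $|\theta|\ge\frac34$, all $x_k$ with $k\ge1$ satisfy $|x_k|\le\frac14$. Hence $N_n(\Theta)\ge e^{-n/32+o(n)}$, which proves the claim. ∎

### 5.6. Proof of Theorem 5

Fix an integer $m\ge12d$. For $n\ge m$, let $G_n$ be the set of $b_n$-regular pairs such that $\eta_\star(x)\le m$ and $\eta\ge1/m$ on $B(x,1/m)$. Let $\Omega^m$ be the event that $(X_0,U_{1:n})\in G_n$ for all $n\ge m$. The union of the $\Omega^m$ has probability one.

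By item 2 of Lemma 12, condition (9) holds with $a=mC_d\rho^d$. Proposition 13 gives
$$
\inf_{\theta\in\Theta(r_n)}\frac{p_{\theta,\eta}(Y_{1:n})}{p_\star(Y_{1:n})}\ge\frac{c_d}{e\,C_d\,m^2}\,\mathbb P(\Omega^m\mid Y_{1:n}).
$$
By martingale convergence, the conditional probability tends to $\mathbb P(\Omega^m\mid Y_{1:\infty})$, which is almost surely positive on $\Omega^m$. This proves (3).

It follows that $\liminf N_n(\Theta)/\lambda(\Theta(r_n))>0$. By Lemma 14, $N_n(S_n)=o(\lambda(\Theta(r_n)))$, and the second assertion follows. ∎

## 6. Conclusion

For smooth POMMs with a finite-dimensional state, full domination can be replaced by an entropy formula at the true parameter. One argument then covers degenerate state-space models, observation-driven models with or without invertibility, and noisy deterministic systems satisfying Pesin's formula.

The results have limits. They use smoothness in the state, which [11] does not need, and Theorem 3 assumes a compact parameter space. Necessity of the entropy formula is proved only for Anosov systems. The rates of Section 3 are upper bounds, and we do not claim that they are sharp.

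## Appendix. Proof of Proposition 6

**(a)** The equation $\mathcal Lv=w$ is solved by $v_k=\sum_{1\le j\le k}D_{j,k}w_j$. In the invertible case it is also solved by $v_j=-\sum_{k>j}D_{j,k}^{-1}w_k$. These two right inverses give the bounds.

**(b)** The argument is in the spirit of the avalanche principle [14]. Extend $(A_k)$ to a two-sided stationary sequence. Let $q$ be the number of positive exponents, and put $\chi=\frac12\min_i|\chi_i|$ and $m=\lceil C\log n\rceil$. For large $C$, the Borel–Cantelli lemma shows that the following holds eventually. For all $1\le k\le n$, the matrices $A=D_{k,k+m}$, $B=D_{k-m,k}$ and $AB$ have finite-time exponents within $\chi/(8d)$ of the $\chi_i$.

Let $E$ be spanned by the last $d-q$ right singular vectors of $A$, and $E'$ by the first $q$ left singular vectors of $B$. Let $\delta$ be the absolute determinant of the orthogonal projection $E'\to E^\perp$, with $\delta=1$ if $q\in\{0,d\}$. If $0<q<d$, the normalized exterior powers $\wedge^qA$ and $\wedge^qB$ are within $e^{-2\chi m}$ of their leading rank-one parts. Hence
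$$
e^{-\chi m/2}\le\frac{\|\wedge^q(AB)\|}{\|\wedge^qA\|\,\|\wedge^qB\|}\le\delta+2e^{-2\chi m}.
$$
In all cases, $\delta\ge\frac12e^{-\chi m/2}$ for large $n$.

The least singular value of the projection is at least $\delta$. So every $w\in\mathbb R^d$ decomposes linearly as $w=w'+Bw''$, with $w'\in E$, $Bw''\in E'$ and
$$
|w'|\le4e^{\chi m/2}|w|,\qquad \max(|Aw'|,|w''|)\le4e^{-\chi m/2}|w|.
$$
Put $v_j=D_{k,j}w'$ for $k\le j<k+m$, $v_j=-D_{k-m,j}w''$ for $k-m\le j<k$, and $v_j=0$ otherwise. Then $v_j-A_jv_{j-1}$ equals $w$ at $j=k$, $-Aw'$ at $j=k+m$, $-w''$ at $j=k-m$, and zero elsewhere.

Summing over $k$ and restricting to $0\le j\le n$ defines a linear map $R_0$ with $\|\mathcal LR_0-I\|\le8e^{-\chi m/2}\le\frac12$. Since the $A_k$ are bounded, $\|R_0\|\le e^{C'm}$ for a constant $C'$. Thus $R_0(\mathcal LR_0)^{-1}$ is a right inverse of $\mathcal L$ whose norm is at most a power of $n$. ∎
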